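# Exact Lipschitz Generators for Lipschitz Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which compactly supported Lipschitz densities $f$ on $\mathbb R^d$ can be produced exactly by a Lipschitz generator from uniform noise of finite dimension. The consistency theory of the Loss-Sensitive GAN presupposes such a generator. We prove that one exists whenever $f$ satisfies an $L^1$ Poincaré inequality whose gradient term carries an extra weight $f^\delta$. At most $64d^2/\delta^2$ latent variables are needed, and this order is optimal for $\delta\le 1/4$. It is the square of the dimension that isoperimetry predicts. The weighted inequality is also necessary for every Lipschitz density in the plane. In higher dimensions it is necessary as soon as the score has a moment of order greater than one, and in that case a generator exists if and only if a Sobolev inequality holds. Without this moment, we construct a Lipschitz density that satisfies a Sobolev inequality and has no generator in any latent dimension.

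## 1 Introduction

A Generative Adversarial Network (GAN) represents a distribution as the image of simple noise under a generator. Qi [1] asked what must be assumed about the data for this to succeed, and proposed a compactly supported Lipschitz density as the prior. His Loss-Sensitive GAN (LS-GAN) comes with two guarantees. Its equilibria approach the data density, and its objectives generalize when the networks are Lipschitz and the noise is bounded.

The proof of the first guarantee substitutes the data density for the generated one. So both guarantees apply to the same model only if the data density is a Lipschitz image of bounded noise. This can fail, for instance when the support is disconnected. More generally, a Lipschitz image inherits the isoperimetric inequality of the noise. This leaves open which densities have a generator, and how much noise they require.

### 1.1 Objective: Towards an Exact Prior

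The prior we propose is
$$\inf_a\int|g-a|\,f\,dx\le H\int|\nabla g|\,f^{1+\delta}\,dx\quad\text{for all Lipschitz }g,$$
with some $\delta>0$. At $\delta=0$ this is Cheeger's inequality, which forbids bottlenecks. The extra weight discounts passages where the density is very low, however many there are.

We show that this prior yields an exact Lipschitz generator (Theorem 1). No convexity, lower bound on the density, or topological condition is assumed. We then prove converses (Theorem 2). In the plane the prior characterizes generable Lipschitz densities. In any dimension it does so under a weak moment condition, and with no further condition it characterizes generability that survives a slight tempering of the density.

### 1.2 Extensions: Latent Dimension and the Limits of Isoperimetry

A density satisfying the prior obeys the Sobolev inequality of dimension $(d+1)/\delta$. One might expect about that many latent variables to suffice. The worst case is instead of order $d^2/\delta^2$. Under a Sobolev inequality alone, there may be no finite number that suffices (Theorem 3).

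### 1.3 Paper Structure

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 constructs the generator. Section 5 treats necessity and the consequence for the LS-GAN, and Section 6 treats the latent dimension. We conclude in Section 7. The longer proofs are in the appendices.

## 2 Related Work

Obstructions to Lipschitz generation have been derived from disconnected supports [2], from isoperimetry [3], and from concentration and related functional inequalities [4]. The closest of these works is that of Salmona et al. [3], whose isoperimetric condition is necessary for a generator with Gaussian noise. We determine conditions under which its analogue for bounded noise is sufficient.

Existence theorems for Lipschitz transport maps typically assume log-concavity or a controlled perturbation of it [5], or a regular density bounded below on a regular domain [6]. The Brownian transport map [7] uses infinitely many latent variables. Space-filling networks [8] approximate distributions, with Lipschitz constants that may grow with the accuracy.

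Our proofs use several earlier ideas. Maps built on nested cubes and shells go back to Kaufman [9]; see also [10]. Prescribing a bounded density by successive subdivision appears in Rivière and Ye [11], and the obstructions in [12] explain why we use extra variables in that step. Poincaré inequalities improved by a power of the distance to the boundary are due to Boas and Straube [13]. Max-flow min-cut was used to turn Poincaré inequalities into curve families in [14]. Our planar argument adapts the random-simplex method of Gromov and Karasev [15].

## 3 Lipschitz Generators

Write $I=[0,1]$. We keep the following prior from [1] throughout.

**Assumption 1.** The probability density $f$ on $\mathbb R^d$, $d\ge2$, is $\kappa$-Lipschitz and supported in $I^d$. We put $\mu=f\,dx$.

**Definition.** A density is *generated in dimension $k$* if it is the density of $G(Z)$, where $Z$ is uniform on $I^k$ and $G$ is Lipschitz. It is *generable* if this holds for some $k$.

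For $q\ge1$ and $0\le\delta\le1$, we say that $f$ satisfies $\mathrm P(q,\delta)$ if, for some $H$ and all Lipschitz $g$,
$$\inf_a\|g-a\|_{L^q(\mu)}\le H\int|\nabla g|\,f^{1+\delta}\,dx.\tag{1}$$
Our prior is $\mathrm P(1,\delta)$ with $\delta>0$. We call $\mathrm P(\frac N{N-1},0)$ the *Sobolev inequality of dimension $N$*.

A density generated in dimension $k$ satisfies the Sobolev inequality of dimension $k$. Indeed, apply the Sobolev–Poincaré inequality of $I^k$ to $g\circ G$. Since $\mu$ has a density, $|\nabla(g\circ G)|\le\operatorname{Lip}(G)\,|\nabla g|\circ G$ almost everywhere.

## 4 Theoretical Analysis: Exact Generation

We first replace $f$ by a graph. Put $\omega=f/(\kappa\sqrt d)$, which is $1$-Lipschitz for the maximum norm. Let $(Q_v)_{v\in V}$ be the maximal closed dyadic cubes whose side $\ell_v$ satisfies $100\ell_v\le\min_{Q_v}\omega$. They tile $\{f>0\}$. Write $x_v$ for the center of $Q_v$, put $m_v=\mu(Q_v)$, and write $u\sim v$ when two distinct cubes touch.

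Maximality gives $\omega\le202\ell_v$ on $Q_v$. Consequently
$$95\ell_v\le\omega\le207\ell_v\ \text{ on }10Q_v,\qquad m_v\asymp\ell_v^{d+1},\qquad \ell_v<1,\qquad\sum_v\ell_v^d\le1.\tag{2}$$
If $u\sim v$, then $\ell_u\le2\ell_v$ and $Q_u\subset5Q_v$. The degrees and the overlap of the cubes $10Q_v$ are bounded in terms of $d$. Choose as root $o$ a cube containing a maximum point of $f$. Since $\max f\ge1$, both $\ell_o$ and $m_o$ are bounded below in terms of $d,\kappa$.

For $A\subset V$ put
$$m(A)=\sum_{u\in A}m_u,\qquad c_\delta(A)=\sum_{u\in A,\ v\notin A,\ u\sim v}\ell_u^{d+\delta}.$$

**Lemma 1.** *Suppose $(d+1)/q\ge d+\delta$. Then $\mathrm P(q,\delta)$ holds if and only if, for some $K$,*
$$m(A)^{1/q}\le K\,c_\delta(A)\quad\text{for all finite }A\subset V\setminus\{o\}.\tag{3}$$
*Each of $H,K$ is controlled by the other and $d,\kappa$. Moreover, $\mathrm P(1,\delta)$ with $\delta>0$ implies the Sobolev inequality of dimension $(d+1)/\delta$.*

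The proof is in Appendix A. The next lemma is the main step.

**Lemma 2.** *Assume $\mathrm P(1,\delta)$ with $\delta>0$, and let $k_0=\lceil2+20d^2/\delta^2\rceil$. Then a Lipschitz map $G_0$ on $I^{k_0+d}$ generates a density $f_0$ with $C^{-1}f\le f_0\le Cf$. Both $C$ and $\operatorname{Lip}(G_0)$ are bounded in terms of $d,\delta,\kappa,H$.*

The proof is in Appendix B. Inequality (3) gives a flow that carries all the mass to the root. The weight $f^\delta$ forces most flow lines to be short and to avoid cubes much smaller than those already visited. Nested latent cubes can then follow these lines backwards.

It remains to correct a bounded factor. The following auxiliary lemma is proved in Appendix C.

**Lemma 3.** *A density $h$ on $I^n$ with $\sup h\le\Lambda\inf h$ is generated in dimension $3n$, by a map into $I^n$ whose Lipschitz constant depends only on $n,\Lambda$.*

**Theorem 1.** *Under Assumption 1, suppose $\mathrm P(1,\delta)$ holds with $0<\delta\le1$. Then $f$ is generated in a dimension $k\le64d^2/\delta^2$, with a Lipschitz constant depending only on $d,\delta,\kappa,H$.*

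*Proof.* The function $h=(f/f_0)\circ G_0$ is a probability density on $I^{k_0+d}$, with values in $[C^{-1},C]$ after a change on a null set. The map $G_0$ sends $h\,dz$ to $\mu$. Compose $G_0$ with the generator of $h$ from Lemma 3. For $d\ge2$ we have $3(k_0+d)\le64d^2/\delta^2$. ∎

## 5 Necessity and Consistency

### 5.1 Necessity of the Prior

**Theorem 2.** *Under Assumption 1, consider the following statements.*

- *(A) $\mathrm P(1,\delta)$ holds for some $\delta>0$.*
- *(B) For some $k$ and $\varepsilon>0$, every tempered density $f^\beta/\int f^\beta$ with $1\le\beta\le1+\varepsilon$ is generated in dimension $k$.*
- *(C) $f$ is generable.*
- *(D) $f$ satisfies a Sobolev inequality of some finite dimension.*

*Then:*

*(i) (A) $\Leftrightarrow$ (B) $\Rightarrow$ (C) $\Rightarrow$ (D).*

*(ii) If $d=2$, then (A), (B) and (C) are equivalent. Generation in dimension $k$ implies $\mathrm P(1,\frac1{2k^2})$.*

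*(iii) If $\nabla\log f\in L^p(\mu)$ for some $p>1$, all four statements are equivalent.*

The moment condition holds automatically at $p=1$. It holds with $p=1+\alpha$ when $f\in C^{1,\alpha}(\mathbb R^d)$, because nonnegativity then gives $|\nabla f|\lesssim f^{\alpha/(1+\alpha)}$.

Part (ii) is topological and is proved in Appendix D.

*Proof of (i).* Assume (A) and let $1\le\beta\le1+\delta/3$. Since $f$ is bounded, $f^\beta\lesssim f$ and $f^{1+\delta}\lesssim(f^\beta)^{1+\delta/2}$. So the tempered density is Lipschitz and satisfies $\mathrm P(1,\delta/2)$. Theorem 1 gives (B).

Conversely, choose $\beta$ in (B) with $1<\beta\le k/(k-1)$. Hölder's inequality on $I^d$ and the Sobolev inequality of the tempered density give
$$\inf_a\int|g-a|f\le\inf_a\Big(\int|g-a|^\beta f^\beta\Big)^{1/\beta}\lesssim\int|\nabla g|f^\beta.$$
This is $\mathrm P(1,\beta-1)$. Finally, (B) $\Rightarrow$ (C) is the case $\beta=1$, and (C) $\Rightarrow$ (D) was shown in Section 3. ∎

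*Proof of (iii).* Assume $\mathrm P(q,0)$ with $q>1$, and put $\delta=(1-1/p)(1-1/q)$. Let $g$ be Lipschitz with $0\le g\le1$, $\mu(g>0)\le\frac12$ and $m:=\mu(g=1)>0$. For a small constant $c$, put
$$\theta=c\,m^{p/(p-1)},\qquad\tilde g=g\min\{1,(f/\theta-1)_+\}.$$
Since $\mu(f<2\theta)\le2\theta$, we have $\mu(\tilde g=1)\ge m/2$. Applying $\mathrm P(q,0)$ to $\tilde g$ gives
$$m^{1/q}\lesssim\theta^{-\delta}\int|\nabla g|f^{1+\delta}+2\int_{\{0<f<2\theta\}}|\nabla f|.$$
The last integral is at most $\|\nabla\log f\|_{L^p(\mu)}(2\theta)^{1-1/p}$, so the left side absorbs it when $c$ is small. Hence $\mu(g=1)\lesssim\int|\nabla g|f^{1+\delta}$.

For a general $g$ with median $a$, apply this to $\min\{1,(\pm(g-a)-t)_+/s\}$. Integrating over $t>0$ and letting $s\downarrow0$ gives (A). ∎

### 5.2 Consistency of the LS-GAN

Let generators range over the $\rho$-Lipschitz maps $I^k\to I^d$, and let $P_G$ be the generated law. Let losses range over the nonnegative functions obeying a fixed positive Lipschitz bound. In the LS-GAN, the generator minimizes $\mathbb E_{P_G}L$ and the loss minimizes
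$$\mathcal S(L,G)=\mathbb E_\mu L+\lambda\,\mathbb E_{x\sim\mu,\,y\sim P_G}\big(|x-y|+L(x)-L(y)\big)_+.$$
Call $(k,\rho)$ *consistent* if, for every $\lambda>0$, an equilibrium exists and every equilibrium satisfies $\int|dP_G-d\mu|\le2/\lambda$.

**Corollary 1.** *A consistent pair exists if and only if $f$ is generable. In particular, (A) is sufficient. It is also necessary under the hypotheses of Theorem 2(ii) or (iii).*

*Proof.* Suppose $P_G=\mu$ for an admissible $G$. Then $(0,G)$ is an equilibrium, because $(a)_+\ge a$.

For an arbitrary equilibrium $(L^*,G^*)$ we follow the argument of [1]. Comparison with $G$ gives $\mathbb E_{P_{G^*}}L^*\le\mathbb E_\mu L^*$, so $\mathcal S(L^*,G^*)\ge\lambda\mathbb E|x-y|$. For nonnegative $L$ with small Lipschitz constant,
$$\mathcal S(L,G^*)=\lambda\mathbb E|x-y|+\int L\,d\big((1+\lambda)\mu-\lambda P_{G^*}\big).$$
Optimality of $L^*$ therefore gives $P_{G^*}\le(1+1/\lambda)\mu$, and the bound $2/\lambda$ follows.

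Conversely, let $\lambda\to\infty$. By Arzelà–Ascoli, a subsequence of equilibrium generators converges uniformly, and its limit generates $f$. ∎

## 6 Latent Dimension and Comparison with Isoperimetry

**Theorem 3.** *Let $d\ge2$.*

*(i) For each $0<\delta\le1/4$, some density satisfies Assumption 1 and $\mathrm P(1,\delta)$ and is not generated in any dimension $k<d^2/(9\delta^2)$.*

*(ii) Some density satisfies Assumption 1 and the Sobolev inequality of dimension $4d+1$ and is not generable.*

The proof is in Appendix E. Part (i) shows that Theorem 1 has the right order in $d$ and $\delta$ jointly. Part (ii) shows that $p>1$ cannot be replaced by $p=1$ in Theorem 2(iii), and that the planar criterion is strictly stronger than isoperimetry.

Both examples contain regions that can be reached only through many parallel thin channels. Isoperimetry measures the total capacity of these channels. But the latent cube is simply connected, so the preimage of a single channel must separate two latent balls. The capacity of one channel then limits the generator.

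## 7 Conclusions

A weighted Poincaré inequality guarantees that a Lipschitz density has an exact Lipschitz generator, and it determines the order of the latent dimension in the worst case. It characterizes generability in the plane, and in all dimensions under a weak moment condition on the score. For $d\ge3$ without that condition, we have characterized only generability that is stable under tempering. Our results concern existence. We have not optimized the Lipschitz constant or studied training.

## A Proof of Lemma 1

Assume (1) and let $U=\bigcup_{u\in A}Q_u$. Apply (1) to $(1-\operatorname{dist}(\cdot,U)/\varepsilon)_+$ and let $\varepsilon\downarrow0$. Since $1-\mu(U)\ge m_o$,
$$m(A)^{1/q}\lesssim H\int_{\partial U}f^{1+\delta}.$$
Every point of $\partial U$ lies on a cube of $A$ with a neighbor outside $A$. So (2) gives
$$\int_{\partial U}f^{1+\delta}\lesssim c_\delta(A),\tag{4}$$
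and (3) follows.

Conversely, assume (3). It extends to infinite $A\not\ni o$ by dominated convergence, because $\sum\ell_v^d\le1$. Let $g_v$ be the Lebesgue mean of $g$ on $Q_v$, and put $\mathcal E_v=\int_{5Q_v}|\nabla g|f^{1+\delta}$. The Sobolev–Poincaré inequality on cubes gives
$$\|g-g_v\|_{L^q(Q_v,\mu)}\lesssim\ell_v^{(d+1)/q-d-\delta}\mathcal E_v\le\mathcal E_v,\qquad\ell_v^{d+\delta}|g_u-g_v|\lesssim\mathcal E_v\quad(u\sim v).$$
Put $A_t=\{v:|g_v-g_o|>t\}$. By Minkowski's inequality and (3),
$$\Big(\sum_vm_v|g_v-g_o|^q\Big)^{1/q}\le\int_0^\infty m(A_t)^{1/q}dt\le K\int_0^\infty c_\delta(A_t)\,dt\lesssim K\sum_v\mathcal E_v.$$
Bounded overlap now gives (1).

Finally, each $u\in A$ has $\ell_u^{d+1}\lesssim m(A)$. Thus $\mathrm P(1,\delta)$ implies $m(A)\lesssim m(A)^{\delta/(d+1)}c_0(A)$. This is (3) for the pair $(q,0)$ with $1/q=1-\delta/(d+1)$. ∎

## B Proof of Lemma 2

Constants may depend on $d,\delta,\kappa,H$. Write $k=k_0$.

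**Step 1: a flow.** Give each directed edge $(u,v)$ with $u\ne o$ the capacity $K\ell_u^{d+\delta}$. For finite $W\subset V\setminus\{o\}$, place a supply $m_u$ at each $u\in W$ and regard $V\setminus W$ as a sink. By (3) and the max-flow min-cut theorem, all this supply can be sent to the sink.

Let $W\uparrow V\setminus\{o\}$ and take a diagonal limit. As degrees are finite, we obtain $F\ge0$ with $F(o,\cdot)=0$ and
$$\varphi_u:=\sum_vF(u,v)=m_u+\sum_vF(v,u),\qquad m_u\le\varphi_u\lesssim\ell_u^{d+\delta}\quad(u\ne o).$$

Let $(X_n)$ be the Markov chain with transitions $F(u,v)/\varphi_u$, stopped at the time $\tau$ when it reaches $o$. Write $\mathbb P_u$ for its law from $u$, and $\mathbb P=\sum m_u\mathbb P_u$. Put $a_u=m_u/(2\varphi_u)\gtrsim\ell_u^{1-\delta}$. For $u\ne o$ we claim
$$\mathbb E\sum_{n<\tau}1_{\{X_n=u\}}\le\varphi_u,\qquad\mathbb E\sum_{n<\tau}1_{\{X_n=u\}}e^{a_{X_0}+\dots+a_{X_n}}\le2\varphi_u.\tag{5}$$
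Truncate the sums at $n\le N$ and induct on $N$. The induction steps are $m_u+\sum_vF(v,u)=\varphi_u$ and
$$e^{a_u}\Big(m_u+2\sum_vF(v,u)\Big)=2\varphi_ue^{a_u}(1-a_u)\le2\varphi_u.$$
Since $\sum\varphi_u\lesssim1$, it follows that $\tau<\infty$ almost surely, and that $\Xi=\sum_{n<\tau}a_{X_n}$ satisfies $\mathbb Ee^\Xi\lesssim1$.

**Step 2: good paths.** Let $B$ be a large constant. Call a path from $u\ne o$ *tame* if
$$e^\Xi\le B\ell_u^{-(2d+1)}\qquad\text{and}\qquad\ell_v^\delta\ge\ell_u^{2d+1}/B\ \text{ at each of its vertices }v.$$
We have $\mathbb P_u\le\mathbb P/m_u$ and $\sum_{\ell_v^\delta<s}\varphi_v\lesssim s$. So Markov's inequality and (5) give $\mathbb P_u(\text{not tame})\lesssim\ell_u^d/B$. Fix $B$ so that these probabilities sum to at most $\frac12$.

Call a path *good* if, for every $u\ne o$ that it visits, its part from the first visit to $u$ is tame. By the strong Markov property, $\mathbb P_v(\text{good})\ge\frac12$ for every $v$. Let $\Pi=\mathbb P(\,\cdot\mid\text{good})$. Then
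$$\Pi\le2\mathbb P,\qquad m_v/2\le\Pi(X_0=v)\le2m_v.$$

Put $V_j=\{o\}\cup\{v:\ell_v^\delta\ge4^{-j}\}$, so that $V_0=\{o\}$. Let $Y_j$ be the first vertex of the path in $V_j$, and put $\nu_j(v)=\Pi(Y_j=v)$. Then $\nu_j(v)\ge m_v/2$ for $v\in V_j$, and $\nu_j(v)\to\Pi(X_0=v)$.

For $j\ge1$, the *leg* $\gamma_j$ is the part of the path between its first visits to $V_j$ and $V_{j-1}$, with loops erased. It is a single vertex when $Y_j\in V_{j-1}$. We say that a leg *leaves* each of its vertices except the last. We identify a leg with the polygon through the centers of its cubes, and write $|\gamma_j|$ for its length.

Every vertex left by $\gamma_j$ has $\ell_v^\delta<4^{1-j}$, and hence $\ell_v\lesssim4^{-j}a_v$. Tameness from $Y_j$ therefore gives
$$|\gamma_j|\lesssim j4^{-j},\qquad\gamma_j\subset W_j:=\{v:\ell_v\ge\theta_j\},\qquad\theta_j=B^{-1/\delta}4^{-j(2d+1)/\delta^2}.\tag{6}$$
For large $B$ we have $V_j\subset W_j$. Also $|W_j|\le\theta_j^{-d}$. Distinct legs use distinct steps of the path, so (5) gives
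$$\sum_j\Pi(\gamma_j\text{ leaves }v)\le2\varphi_v.\tag{7}$$

**Step 3: nested latent cubes.** We will choose a large integer $M$ and then a large number $\rho_0$. Generation $0$ consists of $M^k$ equal cubes tiling $I^k$, all labelled $o$. Set $\Gamma_0=x_o$.

To form generation $j$, split each cube of generation $j-1$, with label $u$, into $2^k$ equal subcubes. For each subcube $R$, choose a possible value $\gamma$ of $\gamma_j$ that ends at $u$. The choice is specified in Step 4.

For $z\in R$, let $\Gamma_j(z)$ be the point reached by following $\gamma$ backwards from $x_u$ for the distance $\min\{\rho_0\operatorname{dist}(z,\partial R),|\gamma|\}$. Elsewhere keep $\Gamma_j=\Gamma_{j-1}$. The inner cube $\{z\in R:\operatorname{dist}(z,\partial R)\ge|\gamma|/\rho_0\}$ belongs to generation $j$, and its label is the first vertex of $\gamma$.

By (6) and $\sum j2^{-j}<\infty$, a large $\rho_0$ ensures two properties, whichever legs are chosen:

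- The subcubes and inner cubes at step $j$ have sides between $2^{-j}/(2M)$ and $2^{-j}/M$.
- The shell removed from each $R$ has relative volume at most $\varepsilon_j$, where $\sum\varepsilon_j\le\frac14$.

Each $\Gamma_j$ agrees with $\Gamma_{j-1}$ on the boundaries of the subcubes, so it is $\rho_0$-Lipschitz. By (6), these maps converge uniformly to a $\rho_0$-Lipschitz map $\Gamma$.

**Step 4: choosing the legs.** Let $N_j(v)$ be the total volume of the generation-$j$ cubes labelled $v$. We maintain
$$\Big|\frac{N_j(v)}{\nu_j(v)}-1\Big|\le\sum_{i=1}^j(\varepsilon_i+2^{-i-2})\le\frac12\qquad(v\in V_j).\tag{8}$$
Given generation $j-1$, draw the legs independently, with law $\Pi(\gamma_j\in\cdot\mid Y_{j-1}=u)$ in subcubes of a cube labelled $u$. Let $N'_j(v)$ be the total volume of the subcubes whose leg starts at $v$. Let $T_j(v)$ be the total volume of those whose leg leaves $v$. Then
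$$\mathbb EN'_j(v)=\sum_u\frac{N_{j-1}(u)}{\nu_{j-1}(u)}\Pi(Y_j=v,Y_{j-1}=u),\qquad\mathbb ET_j(v)\le\tfrac32\Pi(\gamma_j\text{ leaves }v).$$

These variables vanish outside $W_j$, and each has variance at most $(M2^j)^{-k}$. Their variances thus sum to at most $2\theta_j^{-d}(M2^j)^{-k}$. On $W_j$ we have $m_v\gtrsim\theta_j^{d+1}$. Since
$$k\ge2+2(2d+1)(3d+2)/\delta^2,$$
we can fix $M$ so that, for every $j$, this sum is at most $(2^{-j-3}\min_{W_j}m_v)^2$.

Hence some choice of legs puts every $N'_j(v)$ and $T_j(v)$ within $2^{-j-3}m_v$ of its mean. Make this choice. Since $(1-\varepsilon_j)N'_j\le N_j\le N'_j$, it preserves (8). By (7), it also gives
$$\sum_jT_j(v)\lesssim\ell_v^{d+\delta}.\tag{9}$$

**Step 5: the generated density.** Once $v\in V_{j-1}$, every generation-$j$ cube labelled $v$ lies in a generation-$(j-1)$ cube labelled $v$. The unions of these cubes therefore decrease to a set $E_v$ on which $\Gamma=x_v$. By (8), $m_v/4\le|E_v|\le3m_v$.

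Let $E'_v$ be the union of the shell layers on which $\Gamma$ traverses an edge by which a leg leaves $v$. At step $j$, such a layer has relative volume $\lesssim2^j\ell_v\lesssim\ell_v^{1-\delta}$, because $\ell_v^\delta<4^{1-j}$. So (9) gives $|E'_v|\lesssim\ell_v^{d+1}\lesssim m_v$. On $E'_v$ we have $\Gamma\in5Q_v$.

By (9), $\sum_{j,v}T_j(v)<\infty$. The Borel–Cantelli lemma shows that almost no point changes label infinitely often. Thus the sets $E_v$ and $E'_v$ cover $I^k$ up to a null set.

For $(z,u)\in I^k\times I^d$, define the Lipschitz map
$$G_0(z,u)=\Gamma(z)+\frac{\omega(\Gamma(z))}{95}\big(u-(\tfrac12,\dots,\tfrac12)\big).$$
For $z\in E_v\cup E'_v$, its conditional law is uniform on a cube inside $10Q_v$, with side between $\ell_v$ and $3\ell_v$. For $z\in E_v$, this cube contains $Q_v$. Hence
$$\sum_v\ell_v1_{Q_v}\lesssim f_0\lesssim\sum_v\ell_v1_{10Q_v}$$
almost everywhere. By (2) and bounded overlap, both sums are comparable to $f$. ∎

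## C Proof of Lemma 3

Identify an axis-parallel box with the coordinatewise nondecreasing affine map from $I^n$ onto it. We construct a box $Q(z)$ that is Lipschitz in $z\in I^{2n}$, and set $G(z,u)=Q(z)(u)$. Put $b=\lceil8\Lambda\rceil$ and $N=b^{2n}$.

At stage $j\ge0$ there are finitely many unfinished latent cubes $R$. Each carries a box $Q_R$ and a positive function $h_R$ on $Q_R$, with $\int h_R=|R|$ and $\sup h_R\le2\Lambda\inf h_R$. Provisionally $Q(z)=Q_R$ on $R$. The finished region contributes the density $h-\sum_Rh_R$. We start with $R=I^{2n}$, $Q_R=I^n$ and $h_R=h$.

To treat $R$, rescale so that $R=I^{2n}$, $Q_R=I^n$ and $\int h_R=1$. Cut $Q_R$ into $b^2$ slabs of equal mass along the first coordinate, cut each slab likewise along the second, and continue. This gives $N$ boxes $Q_i$ of mass $1/N$. Their sides are at most $2\Lambda/b^2$ and their volumes are at least $1/(2\Lambda N)$.

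Let $\psi$ be the average, over $i$ and $t\in I$, of the uniform densities on the boxes $(1-t)Q_R+tQ_i$. Then $\psi\le2\Lambda N$. Put
$$\varepsilon=\frac{2^{-j}}{32\Lambda^2N},\qquad w=\varepsilon(\psi+2\Lambda),\qquad s_i=N\int_{Q_i}w.$$
We have $w\le2^{-j-2}h_R$ and $\varepsilon\le s_i\le\frac14$. The average of the numbers $s_i-\varepsilon$ is $2\Lambda\varepsilon$.

Split $R$ into $N$ equal cubes $R_i$. For $z\in R_i$, let $v(z)$ be the fraction of $R_i$ lying outside the concentric cube whose boundary contains $z$. This function is uniformly distributed on $I$ and $4nb$-Lipschitz. Keep $Q(z)=Q_R$ where $v\le s_i-\varepsilon$. Where $s_i-\varepsilon\le v\le s_i$, interpolate linearly in $v$ from $Q_R$ to $Q_i$.

These regions together contribute exactly the density $w$. The cube $\{v\ge s_i\}$ remains unfinished, with box $Q_i$ and function $(h_R-w)|_{Q_i}$. Its volume and the integral of its function both equal $(1-s_i)/N$. The ratio of supremum to infimum stays below $\Lambda\prod_{j\ge0}(1-2^{-j-2})^{-1}\le2\Lambda$, so the induction continues.

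In the original coordinates, stage-$j$ boxes have sides at most $(2\Lambda/b^2)^j$ and stage-$j$ cubes have sides at least $(2b)^{-j}$. The new interpolations therefore have Lipschitz constant at most
$$C(n,\Lambda)\,(2\Lambda/b^2)^j(2b)^j2^j\le C(n,\Lambda).$$
The provisional maps converge uniformly to a Lipschitz map with $G(R\times I^n)\subset Q_R$. At each stage, the law of $G$ and $h\,dx$ differ only by rearranging equal masses inside the boxes $Q_R$. The diameters of these boxes tend to zero, so the two measures agree. ∎

## D Proof of Theorem 2(ii)

Let $G:I^k\to\mathbb R^2$ generate $f$. Necessarily $k\ge2$. Constants may depend on $k,\kappa$ and $\operatorname{Lip}(G)$.

For a polygonal arc or closed polygon $S$, put $\phi(S)=\int_Sf$. Let $e(S)$ be the sum of the values of $f$ at its endpoints, with $e(S)=0$ if $S$ is closed.

Let $J_S(z,z')$ be the intersection number modulo $2$ of the path $G([z,z'])$ with $S$. It is defined when the path avoids the endpoints of $S$ and has its own endpoints off $S$. Intersection numbers are additive in the path and in $S$. They vanish for paths that miss $S$, and for loops that are contractible in the complement of the endpoints of $S$.

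**Lemma 4.** *For independent uniform $Z,Z'\in I^k$,*
$$\mathbb P\big(J_S(Z,Z')=1\big)\lesssim\phi(S)^{k/(k-1)}+e(S).$$

*Proof.* Let $Z_*$ be a third independent uniform point, and put $Z_s=(1-s)Z+sZ'$. Every fixed convex combination of the three points has density at most $3^k$. Let $S^r$ be the $r$-neighborhood of $S$.

If $G([Z,Z_s])$ meets $S$ and $r$ is small, the set of $t\in[0,s]$ with $G(Z_t)\in S^r$ has length $\gtrsim r$. Its expected length is $\lesssim s\mu(S^r)$. Letting $r\downarrow0$ gives
$$\mathbb P\big(G([Z,Z_s])\cap S\ne\emptyset\big)\lesssim s\,\phi(S).\tag{10}$$
The same argument shows that any fixed point is avoided almost surely. So $J_S(Z,Z')$ is almost surely defined.

Likewise, if the image of the triangle $Z_*ZZ'$ contains $y$, then a set of barycentric coordinates of area $\gtrsim r^2$ is mapped into $B(y,r)$. The probability of this is $\lesssim\mu(B(y,r))/r^2$, which tends to $\pi f(y)$. Hence we can fix $Z_*=z_*$ so that $J_S(z_*,\cdot)$ is defined almost everywhere and the image of the triangle contains an endpoint of $S$ with probability $\lesssim e(S)$. Outside that event, for each fixed $s$, almost surely
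$$J_S(Z,Z_s)=J_S(z_*,Z)+J_S(z_*,Z_s)\pmod2.\tag{11}$$

Let $E$ be the smaller of the two level sets of $J_S(z_*,\cdot)$, and put $a=|E|\le\frac12$. Given $Z$, the point $Z_s$ has density at most $s^{-k}$. So (10) and (11) give
$$a-a^2s^{-k}\le\mathbb P(Z\in E,\ Z_s\notin E)\lesssim s\,\phi(S)+e(S).$$
If $a>0$, take $s=(2a)^{1/k}$. This yields $a\lesssim\phi(S)^{k/(k-1)}+e(S)$. Finally, (11) with $s=1$ bounds the probability in the lemma by $2a+Ce(S)$. ∎

We now verify (3). Let $A\subset V\setminus\{o\}$ be finite and nonempty. Put $U=\bigcup_{u\in A}Q_u$ and $m=\mu(U)$. By (2) and (4), $\int_{\partial U}f\lesssim1$. The boundary $\partial U$ is a finite graph with even degrees, so it splits into closed polygons without common edges. For a small constant $c$, set
$$\alpha=(cm)^{k-1},\qquad\theta=\alpha^2.$$

Leave a polygon $P$ whole if $\phi(P)<\alpha$ or if $f>\theta$ everywhere on it. Otherwise start from a point of $P$ where $f\le\theta$. Walk until the integral of $f$ reaches $\alpha$, continue to the next point where $f\le\theta$, and cut there. Repeat, stopping on return to the start. This cuts $P$ into at most $2\phi(P)/\alpha$ arcs.

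Over all the resulting pieces $S$, we have
$$\sum_Se(S)\lesssim\theta/\alpha=\alpha,\qquad\phi(S)\le\alpha+t(S),\quad\text{where }t(S)=\int_{S\cap\{f>\theta\}}f.$$
Thus each piece satisfies $\phi(S)\le2\alpha$ or $\phi(S)\le2t(S)$. Put $t=\sum_St(S)$.

If exactly one of $G(Z),G(Z')$ lies in $U$, then almost surely $J_S(Z,Z')=1$ for some piece $S$. Lemma 4 gives
$$2m_om\le2m(1-m)\lesssim\alpha^{1/(k-1)}+t^{k/(k-1)}+\alpha.$$
For small $c$, the left side absorbs the first and last terms. Hence $t\gtrsim m^{1-1/k}$. With $\delta=1/(2k^2)$, inequality (4) gives
$$c_\delta(A)\gtrsim\theta^\delta t\gtrsim m^{(k-1)/k^2+1-1/k}\ge m.$$
Lemma 1 yields $\mathrm P(1,\delta)$. Together with part (i), this proves the equivalence. ∎

## E Proof of Theorem 3

We construct a $1$-Lipschitz function $F$ with bounded support. Rescaling it into $I^d$ and normalizing it affect only constants. We use $(q,\delta)=(1,\delta)$ for part (i), and $(q,\delta)=(1+\frac1{4d},0)$ for part (ii).

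**Step 1: bumps.** A *bump* is a function $b(x)=(t-|x-p|)_+$, with center $p$ and radius $t$. For Lipschitz $g$, let $g_b$ be its mean on $B(p,t/2)$, and put $D_b=t^{-d-\delta}\int|\nabla g|b^{1+\delta}$. Then
$$\|g-g_b\|_{L^q(b\,dx)}\lesssim t^{(d+1)/q}D_b.\tag{12}$$

By scaling, it suffices to check this for $b_0=(1-|x|)_+$. For $|x|>\frac12$, bound $|g(x)-g(x/2)|$ by the integral of $|\nabla g|$ along the radius. Fubini's theorem and the Poincaré inequality on $B(0,\frac12)$ give $\int|g-g_{b_0}|b_0\lesssim\int|\nabla g|b_0^2$. This proves (12) for $q=1$. By the last assertion of Lemma 1, it also proves (12) for $\delta=0$ and $q\le(d+1)/d$.

Call two bumps *linked* if their radii differ by a factor of at most $2$ and their centers are within half the smaller radius. Both are then $\gtrsim t$ on a common ball of radius $\gtrsim t$. So (12) gives
$$|g_b-g_{b'}|\lesssim D_b+D_{b'}.\tag{13}$$

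**Step 2: a network.** Fix $0<r<\frac12$. Constants in Steps 2–4 may depend on $r,d,\delta$. Place $2^d$ disjoint closed cubes of side $r$, called children, in the interior of the unit cube. Call the centers of the top and bottom faces of a cube its *inlet* and *outlet*.

Join the parent's inlet to each child's inlet by a polygonal arc, and do the same for the outlets. We require the inlet arcs to be disjoint from the outlet arcs. We also require all arcs, apart from their endpoints, to lie in the open parent and outside the children. Such arcs exist for small children placed in a horizontal row. A piecewise linear homeomorphism of the cube, fixing its boundary, then moves the children into position.

Iterate this pattern inside a cube of side $\sigma_0$. Put
$$\tau=2^{-d/(d+\delta)},\qquad\sigma_j=\sigma_0r^j,\qquad t_j=t_0\tau^j,$$
where $t_0\ll\sigma_0$. Since $\tau>r$, there is a last $J$ with $t_J\le c\sigma_J$, where $c$ is a small constant. The cubes of generation $j<J$ have side $\sigma_j$ and carry scaled copies of the arcs. Each cube of generation $J$ carries one arc, the segment from its inlet to its outlet, which we call a *channel*.

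Choose a unit vector $e$. Place the initial cube outside the unit ball, with its inlet at $(1+\sigma_0)e$ and its top face turned towards the origin. Add the *stem* from $(1-t_0)e$ to this inlet, and count it as an arc of generation $0$. Along each straight piece of a generation-$j$ arc, place bumps of radius $t_j$ at spacings between $t_j/4$ and $t_j/2$, including at its endpoints.

In one copy of the pattern and its children, disjoint arcs are at positive distance, and the parent's arcs are at positive distance from the grandchildren. Hence, for small $c$, the supports of the bumps have bounded overlap. Moreover, the inlet side and the outlet side communicate only through the channels, and the middle of each channel meets no bump from another arc.

Attach countably many such networks, indexed by $n$, inside disjoint small balls about distinct unit vectors. Let $F_n$ be the maximum of the bumps of network $n$. Put $F=\max\{b_0,\sup_nF_n\}$.

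**Step 3: the functional inequality.** Put $\mathcal E=\int|\nabla g|F^{1+\delta}$ and $a=g_{b_0}$. Fix a network and choose one of its $2^{dJ}$ channels uniformly at random. This determines a route of successively linked bumps.

The route starts at $b_0$. It passes through the bumps with center $(1-t)e$ and radius $t$, for $t=1,\frac34,(\frac34)^2,\dots$, ending with $t=t_0$. All of these lie below $b_0$. It then follows the stem, the inlet arcs leading to the chosen channel, the channel itself, and the corresponding outlet arcs.

Let $D$ be the sum of $D_b$ along the route. An arc of generation $j$ is used with probability $\asymp2^{-dj}$, and $2^{dj}t_j^{d+\delta}=t_0^{d+\delta}$. Bounded overlap, and a geometric sum for the initial bumps, give
$$\mathbb ED\lesssim t_0^{-d-\delta}\mathcal E.$$

An arc of generation $j$ carries $\lesssim\sigma_j/t_j$ bumps. Whenever it lies on the route, (12) and (13) show that the $L^q$ norm of $g-a$ against the sum of its bumps is $\lesssim(t_j^d\sigma_j)^{1/q}D$. A route uses at most three arcs per generation. Taking expectations and summing over arcs gives
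$$\|g-a\|_{L^q(F_ndx)}\lesssim\sum_{j\le J}2^{dj}(t_j^d\sigma_j)^{1/q}\,\mathbb ED\lesssim\frac{(t_0^d\sigma_0)^{1/q}}{t_0^{d+\delta}}\,\mathcal E.\tag{14}$$
Here we used $2^d(\tau^dr)^{1/q}<1$, which holds for both choices of $(q,\delta)$. If the coefficients of $\mathcal E$ in (14), including their constants, are summable over $n$, then $F$ satisfies $\mathrm P(q,\delta)$.

**Step 4: the obstruction.** Suppose a $\rho$-Lipschitz map $G$ on $I^k$, with $\rho\ge1$, generates $F/\int F$. Its image is $X=\operatorname{supp}F$. Fix a network. Let $S_i$ be the part of $X$ around channel $i$ lying between two cross-sections, $t_J$ apart, at its middle. Then $\mu(S_i)\le C_dt_J^{d+1}$.

Define a continuous function $\chi:X\to I$ that equals $1$ on the outlet side of these pieces, increases linearly across each $S_i$, and equals $0$ elsewhere. Define $\psi_i:X\to\mathbb R/\mathbb Z$ to be $\chi\bmod1$ on $S_i$ and $0$ elsewhere. This map is continuous too.

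Since $I^k$ is simply connected, $\psi_i\circ G$ lifts to a continuous real function $u_i$. This lift is Lipschitz, and almost everywhere
$$|\nabla u_i|\le(\rho/t_J)\,1_{\{G\in S_i\}}.$$
The function $\sum_iu_i-\chi\circ G$ is continuous and integer-valued, so it is constant.

Take a preimage of the origin and a preimage of the outlet of the initial cube. Both image points are at distance $\gtrsim\sigma_0$ from every $S_i$. On the relative balls of radius $c_r\sigma_0/\rho$ about the two preimages, each $u_i$ is therefore a constant integer. Since $\chi$ differs at the two image points, some $u_i$ takes different values on the two balls. The $L^1$ Poincaré inequality of $I^k$, applied to this $u_i$, gives
$$(c_r\sigma_0/\rho)^k\le C_{k,d}\,\rho\,t_J^d.\tag{15}$$

**Step 5: the parameters.** For part (i), take $r=2^{-1-\delta/d}$ and $\sigma_0=t_0^{2\delta}$ in every network. The coefficient in (14) is $O(t_0^\delta)$. It is summable if $t_0\to0$ fast enough, so $\mathrm P(1,\delta)$ holds.

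By the choice of $J$, we have $(\tau/r)^J\asymp t_0^{-(1-2\delta)}$. Also
$$\log_2(\tau/r)\le2\delta/d,\qquad\log_2(1/\tau)\ge\tfrac89,\qquad1-2\delta\ge\tfrac12.$$
It follows that $t_J\le\tau^J\lesssim t_0^{2d/(9\delta)}$, and so $t_J^d\lesssim\sigma_0^{d^2/(9\delta^2)}$. Letting $n\to\infty$ in (15) forces $k\ge d^2/(9\delta^2)$.

For part (ii), take $r=2^{-1-1/n}$ and $\sigma_0=t_0^{1/2}$ in network $n$. Since $(d+\frac12)/q>d$, the coefficient in (14) is a constant depending on $n$ times a positive power of $t_0$. Here $\tau=\frac12$, and the choice of $J$ gives $t_J\le C_n\sigma_0^n$.

Choose $t_0$ so small that the coefficient is at most $2^{-n}$ and $\sigma_0\le\min\{c_r,1/C_n,1/n\}$. Then the Sobolev inequality of dimension $4d+1$ holds. But (15) would give, for every $n$,
$$(\sigma_0^2/\rho)^k\le C_{k,d}\,\rho\,\sigma_0^{d(n-1)}.$$
For any fixed $k$ and $\rho$, this fails when $n$ is large. ∎
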